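\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ESL}{\mathrm{ESL}}
\newcommand{\Ags}{\mathit{Ags}}
\newcommand{\Acts}{\mathit{Acts}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Su}{\Sigma^{\mathit{unif}}}
\newcommand{\Sd}{\Sigma^{\mathit{unif},\mathit{det}}}
\newcommand{\lid}[2]{\mathtt{e}_{#1}(#2)}
\newcommand{\did}{\mathtt{did}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\ag}{\mathit{ag}}

\title{The Limits of Common Knowledge in Epistemic Strategy Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which forms of common knowledge can be expressed in the epistemic strategy logic ESL of Huang and van der Meyden, over finite environments with memoryless, locally uniform strategies. The logic cannot express common knowledge among agents who are aware of the strategies in use, which answers a question of those authors. There is a two-agent knowledge-based program whose implementability no sentence defines, even on deterministic environments that record all actions. More generally, for every set of generalized common knowledge operators added to ESL, we determine exactly which others become expressible, both for nondeterministic and for deterministic strategies. With nondeterministic strategies and $k$ agents, obtaining them all takes exactly $M(k)-2^k-1$ additional operators of this kind, where $M(k)$ is the Dedekind number. These lower bounds use environments in which not every state is initial.
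\end{abstract}

\section{Introduction}

Common knowledge was the reason for introducing the epistemic strategy logic ESL \cite{SR14}. In an earlier logic \cite{KR14}, Huang and van der Meyden had treated strategies as the local states of additional agents. That logic covers many applications, but some of them only for formulas without common knowledge. ESL adds quantification over global states, and with it expresses an operator of Jamroga and van der Hoek \cite{JH04} for commonly known strategies.

It is suggested in \cite{SR14} that the same device handles knowledge-based programs with common knowledge tests. The full version \cite{TOCL18} observes that the natural translation is incorrect, because a chain of indistinguishable points may pass through runs of other strategies. It leaves open whether ESL can express the required notion at all. It also proposes a generalized operator $C_X$, indexed by a set $X$ of groups, that would do so.

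We show that ESL cannot express this notion. The difficulty is that a strategy can encode a set of observations, so quantification over strategies has some of the power of monadic second-order logic, in which connectivity is definable. This power is real: with nondeterministic strategies and recorded actions, a single unused action suffices to define the missing operator (Theorem~\ref{thm:spare}). Our counterexample (Theorem~\ref{thm:kbp}) is therefore an environment that records every action, but hides everything in a strategy beyond its first departure from a prescribed behaviour.

We then give a complete classification (Theorems~\ref{thm:unif} and~\ref{thm:det}). Apart from a few simple identities, no operator $C_X$ can be expressed using the others, even with all the quantifiers and temporal operators of ESL. We also confirm the suspicion of \cite{SR14} that the operator of Jamroga and van der Hoek cannot be expressed in the quantifier-free logic (Theorem~\ref{thm:qf}).

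\subsection{The logic and its extensions}

Fix a finite nonempty set $\Ags$ of agents. The set of {\em indices} is $J=\{e\}\cup\Ags\cup\sigma(\Ags)$, where $e$ refers to the environment and $\sigma(i)$ to the strategy of agent $i$. The formulas of ESL are given by
\[
\phi::=p\mid\neg\phi\mid\phi\lor\phi\mid\mathsf{A}\phi\mid\nxt\phi\mid\phi\,U\phi\mid\exists x.\phi\mid\lid{i}{x}\mid D_G\phi\mid C_G\phi
\]
with $i\in J$ and $G\subseteq J$. We use the usual abbreviations, including $\mathsf{E}=\neg\mathsf{A}\neg$, $K_i=D_{\{i\}}$ and $\lid{G}{x}=\bigwedge_{i\in G}\lid{i}{x}$.

A {\em global state} has a component for each index, a {\em run} $r$ is an infinite sequence of global states, and a {\em point} is a pair $(r,m)$ with $m$ a time. Formulas are evaluated at the points of a set of runs. The operators $\nxt$ and $U$ refer to the current run, and $\mathsf{A}$ ranges over the runs that coincide with it up to the current time. Variables range over the global states that occur in the system, and $\lid{i}{x}$ holds if the current global state and $x$ have the same $i$-component. Write $\sim_G$ for the relation between points of agreeing on all components in $G$. Then $D_G$ is the box modality of $\sim_G$.

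A {\em family} is a nonempty set $X$ of subsets of $J$. Let $\sim_X$ be the transitive closure of $\bigcup_{G\in X}\sim_G$, and let $C_X$ be its box modality. For nonempty $G$, the operator $C_G$ is $C_X$ for the {\em standard} family $X=\{\{i\}\mid i\in G\}$, while $C_\emptyset\phi$ is just $\phi$. For a set $\Y$ of families, always assumed to contain the standard ones, $\ESL[\Y]$ is the extension of ESL by the operators $C_Y$ with $Y\in\Y$.

\subsection{Strategic environments}

An {\em environment} $E$ has a set $S$ of states, a nonempty set of initial states, nonempty action sets $\Acts_i$, observation functions $O_i$ on $S$, and a valuation of the propositions on $S$. Its transitions are labelled by joint actions in $\Acts=\prod_i\Acts_i$, and every state has a successor under every joint action. All environments in this paper are finite.

A {\em uniform strategy} $\alpha_i$ assigns to each state $s$ a nonempty set of enabled actions that depends only on $O_i(s)$. We also regard it as a function of the observation. It is {\em deterministic} if its values are singletons. The class $\Su$ consists of all tuples $\alpha=(\alpha_i)_{i\in\Ags}$ of uniform strategies, and $\Sd$ of the deterministic ones. Throughout, $\Sigma$ is one of these two classes.

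A run of the {\em strategy space} $\I(E,\Sigma)$ is given by a joint strategy $\alpha\in\Sigma$ and an infinite path from an initial state that uses only actions enabled by $\alpha$. When the path is at $s$, the global state has components $s$, $O_i(s)$ and $\alpha_i$ at the indices $e$, $i$ and $\sigma(i)$. We denote it by $(s,\alpha)$. The runs of a single $\alpha$ form the system $\I(E,\{\alpha\})$. For a sentence $\phi$, we write $E,\Sigma\models\phi$ if $\phi$ holds at time $0$ of every run of $\I(E,\Sigma)$.

We say that $C_X$ is {\em expressible} in $\ESL[\Y]$ over $\Sigma$ if every sentence of $\ESL[\Y\cup\{X\}]$ is equivalent, at all points of all systems $\I(E,\Sigma)$, to a sentence of $\ESL[\Y]$.

Following \cite{TOCL18}, an environment is {\em action recording} if it has propositions $\did_i(a)$ that are false initially and hold after a transition just when $i$ performed $a$ in it. In that case $\mathsf{E}\nxt\did_i(a)$ says that $a$ is enabled for $i$. We call an environment {\em plain} if it is action recording, has one initial state, has a unique successor for each state and joint action, and has $\Acts_i=\{0,1\}$ for all $i$.

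\section{Applications}

We begin with the two applications that motivated ESL. The first is the statement that a group $H$ has a strategy that is commonly known in $G$ to achieve $\phi$. It is written in \cite{SR14} as $\exists x.C_G(\lid{\sigma(H)}{x}\Rightarrow\phi)$, which has the intended meaning when all states are initial. Here the quantifier is needed.

\begin{theorem}\label{thm:qf}
Let $\Ags=\{0,1,2\}$. For either class $\Sigma$, no ESL formula without variables is equivalent to $\exists x.C_{\{1,2\}}(\lid{\sigma(0)}{x}\Rightarrow\nxt p)$ on the environments in which all states are initial.
\end{theorem}

\begin{proof}
Take states $(c,d,k)$ with $c,d\in\{0,1\}$ and $0\le k\le L$, and two absorbing states {\em good} and {\em bad}. The proposition $p$ holds only at {\em good}. Agent $0$ has a constant observation and actions $0,1$. Agents $1$ and $2$ have one action each. Agent $1$ confuses $(c,d,k)$ with $(c,d,k+1)$ for even $k$, agent $2$ does so for odd $k$, and they distinguish all other pairs. Action $c$ at $(c,d,0)$ and action $d$ at $(c,d,L)$ lead to {\em bad}. All other moves from states $(c,d,k)$ lead to {\em good}. A joint strategy amounts to a nonempty set $B\subseteq\{0,1\}$, and the formula of the theorem holds at $(c,d,k)$ iff $c=d$.

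For $2h<L$, let $Z_h$ relate points with strategies $B,B'$ when $|B|=|B'|$, their runs end in the same absorbing state, and either both are at that state, or they are at states $(c,d,k)$ and $(c',d',k)$ such that
\[
k\le h\ \Rightarrow\ B\oplus c=B'\oplus c',\qquad\quad k\ge L-h\ \Rightarrow\ B\oplus d=B'\oplus d'.
\]
Here $\oplus$ is elementwise addition modulo $2$. The conditions on states and strategies ensure that the same absorbing states are available on both sides. Hence $Z_h$ has the back-and-forth property for $\mathsf{A}$, and it is clearly preserved when time advances.

Next, a step along an epistemic relation from one side of a $Z_{h+1}$-pair can be matched so as to give a $Z_h$-pair. All pairs $(s,B)$ occur, so each such relation is the product of a relation on states with the identity or the universal relation on strategies. Suppose first that the state part is universal. Choose $t$ with $B'=B\oplus t$, and answer with the image of the new point under the symmetry that adds $t$ to $c$, $d$ and the actions of agent $0$. Otherwise the step stays at an absorbing state, which is trivial to match, or changes only $k$ and possibly the strategy. There are two cases.
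\begin{itemize}
\item If the relation fixes the strategy, it is that of an operator $D_G$, so $k$ changes by at most one. Make the same change.
\item Otherwise, let the step lead to position $k_1$ and strategy $B_1$. Answer with position $k_1$, and with strategy $B_1\oplus c\oplus c'$ if $k_1\le h$ and $B_1\oplus d\oplus d'$ if not.
\end{itemize}
By induction, $Z_h$ preserves the variable-free formulas with at most $h$ nested epistemic operators. For $L=2h+2$ it relates a point at $(0,0,h+1)$ to a point at $(0,1,h+1)$.
\end{proof}

The second application is to knowledge-based programs \cite{FHMV}. A {\em program} $P$ gives each agent $i$ finitely many clauses $\phi\to a$ with $a\in\Acts_i$. The guard $\phi$ is a Boolean combination of formulas $K_i\psi$ and $C_G\psi$ with $i\in G$. It has no variables and uses only indices in $\Ags$. A joint strategy $\alpha$ {\em implements} $P$ in $E$ if, at every point of $\I(E,\{\alpha\})$, it enables for each agent exactly the actions that have a true guard. Guards are evaluated in $\I(E,\{\alpha\})$, so $C_G$ in a guard corresponds in strategy space to $C_X$ for $X=\{\{i\}\cup\sigma(\Ags)\mid i\in G\}$.

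Let $\Ags=\{1,2\}$ and $\gamma=C_{\{1,2\}}p\lor C_{\{1,2\}}q$. Consider the following programs, in each of which the two agents have the same clauses:
\[
P^{\mathit{unif}}:\quad\mathit{true}\to0,\ \ \gamma\to1\qquad\qquad
P^{\mathit{det}}:\quad\neg\gamma\to0,\ \ \gamma\to1.
\]

\begin{theorem}\label{thm:kbp}
There is no ESL sentence $\phi$ such that, for all plain environments $E$, we have $E,\Su\models\phi$ iff $P^{\mathit{unif}}$ has an implementation in $E$ belonging to $\Su$. The same holds for $P^{\mathit{det}}$ and $\Sd$.
\end{theorem}

The proof is in Section~\ref{sec:locks}. It follows that no sentence says that the current joint strategy is an implementation, since we could prefix it with $\neg D_\emptyset\neg$. The program $P^{\mathit{unif}}$ uses every available action, and the next result shows why.

\begin{theorem}\label{thm:spare}
Fix the action sets and a program $P$. Suppose that for each operator $C_G$ in $P$, some agent in $G$ has an action that occurs in none of its clauses. Then there is an ESL sentence that, for every action recording $E$, holds at exactly those points of $\I(E,\Su)$ whose joint strategy implements $P$.
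\end{theorem}

\begin{proof}
We translate guards by a map $\phi\mapsto\phi'$ that commutes with the Boolean and temporal operators and, as in \cite{KR14,TOCL18}, replaces $D_G$ by $D_{G\cup\sigma(\Ags)}$. For $C_G$, let $j\in G$ have the unused action $*$, and put
\begin{align*}
\mu(y)&=\neg D_{\{e\}}\neg\big(\lid{\sigma(j)}{y}\land\mathsf{E}\nxt\did_j(*)\big),\\
(C_G\psi)'&=\exists y.\Big(\mu(y)\land D_{\sigma(\Ags)}\big(\mu(y)\Rightarrow\psi'\land\textstyle\bigwedge_{i\in G}D_{\{i\}\cup\sigma(\Ags)}\mu(y)\big)\Big).
\end{align*}
The required sentence is
\begin{equation}\label{eq:imp}
D_{\sigma(\Ags)}\bigwedge_{i\in\Ags}\ \bigwedge_{a\in\Acts_i}\Big(\mathsf{E}\nxt\did_i(a)\Leftrightarrow\bigvee\{\phi'\mid\phi\to a\text{ is a clause of }i\}\Big).
\end{equation}
Let $\alpha$ be the current joint strategy. If $\alpha$ enables an unused action at a state that it reaches, then it is not an implementation and (\ref{eq:imp}) is false. Otherwise it suffices to show, by induction, that $\phi'$ holds at a point with strategy $\alpha$ iff $\phi$ holds there in $\I(E,\{\alpha\})$. Only the case $C_G\psi$ needs an argument.

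If $(C_G\psi)'$ holds, then $\mu(y)$ defines a set of points of $\I(E,\{\alpha\})$ that contains the current point, is closed under $\sim_{\{i\}}$ for $i\in G$, and satisfies $\psi$. So $C_G\psi$ holds.

Conversely, suppose that $C_G\psi$ holds, and let $Z$ be the set of states of the points of $\I(E,\{\alpha\})$ over which it quantifies. Obtain $\beta$ from $\alpha$ by also enabling $*$ for $j$ at the observations in $O_j(Z)$. Let $y$ be a global state with strategy $\beta$. Every state $s$ reachable under $\alpha$ is reachable under $\beta$, so $\mu(y)$ holds at $s$ iff $O_j(s)\in O_j(Z)$. Since $j\in G$, this is equivalent to $s\in Z$. Thus $y$ is a witness.
\end{proof}

\section{Expressiveness}

We now consider arbitrary families. Call $G\subseteq J$ {\em closed} if $e\in G$ implies $\Ags\subseteq G$. States determine observations, so $\sim_X$ does not change if we add $\Ags$ to each member that contains $e$ and then discard the members that are not minimal. From now on, every family is taken to be an antichain of closed sets. We associate with $X$ the two invariants
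\[
H(X)=\{j\in\Ags\mid\sigma(j)\in G\text{ for all }G\in X\},\qquad
X^\flat=\text{the minimal sets in }\{G\setminus\sigma(\Ags)\mid G\in X\}.
\]

\begin{theorem}\label{thm:unif}
Over $\Su$, the operator $C_X$ is expressible in $\ESL[\Y]$ iff $|X^\flat|=1$, or some $Y\in\Y$ has $Y^\flat=X^\flat$ and $H(Y)\supseteq H(X)$. When this condition fails, $C_X$ is inexpressible already on plain environments.
\end{theorem}

\begin{theorem}\label{thm:det}
Over $\Sd$, the operator $C_X$ is expressible in $\ESL[\Y]$ iff $|X|=1$, or $X^\flat=\{\emptyset\}$, or $X\in\Y$.
\end{theorem}

For example, the greatest fixpoint considered in \cite{SR14} is $C_X$ for $X=\{\{i\}\cup\sigma(H)\mid i\in G\}$, where $G,H\subseteq\Ags$. For both classes, ESL fails to express it whenever $|G|\ge2$ and $H\ne\emptyset$.

Theorem~\ref{thm:unif} also gives the cost of completing the logic over $\Su$. All the operators $C_X$ are expressible iff, for each antichain $\A$ of at least two subsets of $\Ags$, some $Y\in\Y$ has $Y^\flat=\A$ and $H(Y)=\Ags$. No standard family has this form. Let $M(k)$ be the Dedekind number, which counts all antichains of subsets of a $k$-element set. With $k$ agents, the least number of families to be added is then $M(k)-2^k-1$. This number is doubly exponential in $k$, and equals $1,11,151,7548$ for $k=2,3,4,5$.

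For $H\subseteq\Ags$, let $R(\alpha,H)$ be the set of states reachable under some strategy in $\Sigma$ that agrees with $\alpha$ on $H$. Two states {\em agree} at $i\in\Ags$ if they give $i$ the same observation, and at $e$ if they are equal.

\begin{lemma}\label{lem:nf}
Suppose that $\Sigma=\Su$, or that $X$ mentions no strategy index, or that $X^\flat=\{\emptyset\}$. Let $H=H(X)$. Then $(s,\alpha)\sim_X(t,\beta)$ iff $\alpha$ and $\beta$ agree on $H$, and $s$ and $t$ are joined by a chain in $R(\alpha,H)$ in which consecutive states agree on some member of $X^\flat$.
\end{lemma}

\begin{proof}
The forward direction is immediate. For the converse, note that for $j\notin H$ some member of $X$ omits $\sigma(j)$. Changing only the strategy of $j$ is therefore a $\sim_X$-step, provided that the current state remains reachable.

Let $\Sigma=\Su$, and let $\alpha^+$ agree with $\alpha$ on $H$ and enable all actions of the other agents. Enlarging a strategy preserves reachability. Hence $(s,\alpha)\sim_X(s,\alpha^+)$ and $(t,\beta)\sim_X(t,\alpha^+)$, and $R(\alpha,H)$ is the set of states reachable under $\alpha^+$. The chain gives $(s,\alpha^+)\sim_X(t,\alpha^+)$.

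If $X$ mentions no strategy index, pair each inner state of the chain with any strategy that reaches it. If $X^\flat=\{\emptyset\}$, some member contains only strategy indices. Use it to move to an initial state, change $\alpha$ into $\beta$ there one agent at a time, and use it again to move to $t$.
\end{proof}

The lemma applies to every standard family, for both classes. It also gives the positive halves of the two theorems. If it applies to $X$ and $X^\flat=\{B\}$, then $C_X\phi\equiv D_{B\cup\sigma(H)}\phi$. Over $\Su$, if $Y^\flat=X^\flat$ and $H(Y)\supseteq H$, then
\[
C_X\phi\ \equiv\ D_{\{e\}\cup\sigma(H)}\,C_Y\,D_{\{e\}\cup\sigma(H)}\,\phi .
\]
Indeed, the three relations on the right are contained in $\sim_X$, and $(s,\alpha)\sim_X(t,\beta)$ implies $(s,\alpha^+)\sim_Y(t,\alpha^+)$. The cases $|X|=1$ and $X\in\Y$ are trivial. The rest of this section proves the lower bounds.

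\subsection{A first-order criterion}

We shall construct environments $E_n$, for $n\ge2$, in which $C_X$ detects the parity of $n$. To show that $\ESL[\Y]$ does not, we describe points by tuples from the linear order $[n]=\{1,\ldots,n\}$.

View $\I(E_n,\Sigma)$ as a relational structure on its points. It has a predicate for each proposition, the relations $\sim_Y$ for $Y\in\Y$, and three {\em run relations}: next point on the same run, equal or later point on the same run, and same time with the same history. The relations $\sim_Y$ include $\sim_{\{i\}}$ for all $i\in J$. Letting variables range over points, the semantic clauses translate $E_n,\Sigma\models\phi$ into a first-order sentence of quantifier rank $O(|\phi|)$ that is independent of $n$.

A {\em coding} of the sequence $(E_n)$ partitions the strategies of each agent into {\em classes} and gives each point a {\em code} $(\tau,\bar k)$. The {\em shape} $\tau$ comes from a possibly infinite set independent of $n$, and $\bar k\in[n]^d$ for a constant $d\ge1$. We require the following.
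\begin{enumerate}
\item[(a)] Each class in $E_n$ has at least $n$ members.
\item[(b)] The code of a point determines the classes of its strategies. For every choice of strategies from these classes, exactly one point has that code and those strategies.
\item[(c)] There is a constant $c$ such that, once the shapes are fixed, each of the following is expressed by a first-order formula over $([n],<)$, of rank at most $c$ and independent of $n$:
\begin{itemize}
\item $(\tau,\bar k)$ is a code; the points with this code satisfy a given proposition;
\item two codes give the same class to a given agent;
\item two points with these codes and the same joint strategy are in a given run relation;
\item two points with these codes, whose strategies agree on $H(Y)$, are related by $\sim_Y$, for a given $Y\in\Y$.
\end{itemize}
\end{enumerate}

\begin{lemma}\label{lem:game}
If $(E_n)$ has a coding, then a sentence $\phi$ of $\ESL[\Y]$ for which $E_n,\Sigma\models\phi$ and $E_{n+1},\Sigma\models\phi$ have different truth values has length $\Omega(\log n)$.
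\end{lemma}

\begin{proof}
Duplicator wins the $m$-round Ehrenfeucht--Fra\"iss\'e game on any two finite linear orders with at least $2^m$ elements \cite[Chapter~3]{Libkin}. Let $n\ge2^{dh+c}$. We show that she wins the $h$-round game on the two structures of points.

When Spoiler picks a point, she copies its shape and obtains $d$ numbers from the game on $[n]$ and $[n+1]$. At least $c$ rounds of that game always remain, so the formulas in (c) have the same values on both sides. In particular she obtains a code. She next chooses a strategy for each agent. If Spoiler's point repeats that agent's strategy from an earlier point, she repeats the corresponding strategy, which is in the required class by (c). Otherwise she takes an unused member of the required class, which exists by (a) since $n\ge h$. By (b), these choices determine a point.

Equalities between strategies are preserved. A run relation holds only between points with the same joint strategy, and $\sim_Y$ only between points whose strategies agree on $H(Y)$. So (c) shows that all predicates and relations are preserved. Equality of points is preserved too, since it is ``equal or later'' in both directions.
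\end{proof}

\subsection{Ladders}

The next construction makes connectivity depend on parity for one antichain, while it is first-order definable for every other antichain.

Let $Q$ be either $\Ags$ or $J$. Let $\A$ be an antichain of at least two closed subsets of $Q$, and put $K=\bigcap\A$. For an antichain $\B$, call a set {\em $\B$-large} if it includes a member of $\B$. Fix distinct $G_1,G_2\in\A$. Neither $G_1\cap G_2$ nor $K$ is $\A$-large.

A {\em cable} is a path whose edges are labelled by the members of $\A$, once each, in a fixed order. The {\em ladder} has nodes $u_1,\ldots,u_n$, joined by the following internally disjoint paths, called {\em links}, for $2\le k\le n$.
\begin{itemize}
\item If $k\ge3$, a {\em rail} joins $u_{k-2}$ to $u_k$. It is a single cable.
\item For each closed $T\subseteq Q$ that is not $\A$-large, a {\em $T$-rung} joins $u_{k-1}$ to $u_k$. It consists of a cable, an edge labelled $T$, a {\em middle cable}, another edge labelled $T$, and a cable.
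\item If $Q=\Ags$, a {\em bridge} joins $u_{k-1}$ to $u_k$. It consists of a cable, an edge labelled $G_1$, an edge labelled $G_2\cup(Q\setminus G_1)$, and a cable. The node between these two edges is the {\em key}.
\end{itemize}
The two labels at a key have union $Q$ and intersection $G_1\cap G_2$.

The node $u_k$ and the inner nodes of these links have {\em level} $k$. A node is determined by its level and its {\em type}, that is, its role within the level. The number of types is independent of $n$. List the nodes as $v_1,\ldots,v_N$ by level, using within each level a fixed order of types that ends with the key, if any, and then $u_k$. Thus $v_1=u_1$ and $v_N=u_n$. A relation on nodes is {\em elementary} if, for each choice of types, it is defined on levels by a first-order formula over $([n],<)$ independent of $n$. Elementary relations are closed under Boolean operations and quantification over nodes.

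Each node $v$ has a coordinate $v[i]$ for each $i\in Q$.
\begin{itemize}
\item For $i\notin K$, it is the connected component of $v$ in the subgraph of edges whose labels contain $i$.
\item For $i\in K$, it is $0$, unless $v$ lies on the middle cable of a $T$-rung with $i\notin T$. In that case it is a name private to this particular rung.
\end{itemize}
Let $\ag(v,v')=\{i\mid v[i]=v'[i]\}$. The ends of an edge agree on its label. The {\em $\B$-components} of a set $W$ of nodes are the components of the graph on $W$ that joins $v$ and $v'$ when $\ag(v,v')$ is $\B$-large. Let $W_\ell=\{v_1,\ldots,v_\ell\}$, and let $W_\ell^-$ be $W_\ell$ without the keys.

\begin{lemma}\label{lem:ladder}
Let $\B$ be a nonempty antichain of closed subsets of $Q$.
\begin{enumerate}
\item[(i)] The list order and the relations $v[i]=v'[i]$ are elementary. Each set $\ag(v,v')$ is closed, and equals $Q$ only if $v=v'$.
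\item[(ii)] The nodes $u_1$ and $u_n$ are in the same $\A$-component of $W_N^-$ iff $n$ is odd.
\item[(iii)] The relation ``$v$ and $v'$ are in the same $\B$-component of $W_\ell$'', in the arguments $v,v',v_\ell$, is elementary if $\B\ne\A$ or $Q=\Ags$. The corresponding relation for $W_\ell^-$ is elementary if $\B\ne\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove the following.
\begin{quote}
$(\dagger)$ If $\ag(v,v')\not\subseteq K$, then $v$ and $v'$ are joined by a path all of whose labels include $\ag(v,v')$.
\end{quote}
Call a simple path {\em short} if it contains no whole cable. A cycle consists of at least three links, or of two links that are not rails, so it contains three edge-disjoint cables. If it is cut at two nodes, one of the two arcs still contains a whole cable. Two distinct simple paths with the same ends have subpaths that together form a cycle. Hence two nodes are joined by at most one short path.

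For each $i\in\ag(v,v')\setminus K$, some simple path from $v$ to $v'$ has $i$ in all its labels. It is short, since every cable has a label omitting $i$. So it is the same path for all such $i$. Now let $i\in\ag(v,v')\cap K$. A label omitting $i$ can occur only on an edge next to the middle cable of a $T$-rung with $i\notin T$. A short path through such an edge has exactly one end on that middle cable, which would give $v[i]\ne v'[i]$. This proves $(\dagger)$.

Note also that deleting an edge from every cable leaves components of size bounded independently of $n$. Indeed, each component contains at most one $u_k$, and degrees and lengths of links are bounded.

(i) The list order and the labelled edges are clearly elementary. Agreement at $i\notin K$ is witnessed by a path of bounded length, and agreement at $i\in K$ is given explicitly, so both are elementary. For closedness, suppose $v[e]=v'[e]$. If $e\notin K$, the nodes are joined by edges whose labels contain $e$, and hence include $\Ags$. If $e\in K$, then $\Ags\subseteq K$, and either the nodes lie on the same middle cable or all their coordinates in $\Ags$ are $0$. The last claim follows from $(\dagger)$, since no label equals $Q$.

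(ii) If $n$ is odd, use the rails. Conversely, an $\A$-large set is not included in $K$. By $(\dagger)$, two nodes of $W_N^-$ that agree on such a set are joined by a simple path that uses no $T$-edge of a rung and passes through no key. Deleting those edges and the keys separates the odd $u_k$ from the even ones.

(iii) Let $W$ be the set in question. We show that all but at most one of its $\B$-components have at most $b$ nodes, for a constant $b$. This suffices: two nodes are then in the same component iff they are within distance $b$ of each other, or each has more than $b$ nodes within distance $b$. By (i), this condition is elementary.

Suppose first that some $G\in\A$ is not $\B$-large. Then no subset of $K$ is $\B$-large. By $(\dagger)$, each $\B$-component lies within a component of the ladder with its $G$-labelled edges deleted, and so has bounded size.

Suppose instead that every member of $\A$ is $\B$-large. Let $m$ be the level of $v_\ell$, where we may assume $m\ge2$. If $\B\ne\A$, some $T\in\B$ is not $\A$-large, since otherwise the two antichains would have the same large sets. All labels on the $T$-rungs are then $\B$-large. If $\B=\A$, then by hypothesis $W$ contains the bridges of level below $m$, and all their labels are $\B$-large. In either case $u_1,\ldots,u_{m-1}$ lie in one component $Z$. This component contains every node of $W$ of level below $m$ that is not on a middle cable.

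Now let $v$ lie on the middle cable of a $T'$-rung of level below $m$, and let $v'$ lie off that cable. Then $\ag(v,v')\subseteq T'$. This follows from $(\dagger)$ if $\ag(v,v')\not\subseteq K$, and from the use of private names otherwise. So if $\ag(v,v')$ is $\B$-large, then so is $T'$, and the cable lies in $Z$. Every component other than $Z$ is therefore a single middle cable or a subset of level $m$.
\end{proof}

\subsection{Locks}\label{sec:locks}

Take a ladder with $Q=\Ags$ and a set $H\subseteq\Ags$. We build a plain environment $E_n$ that presents the nodes one after another, as long as the agents behave in a prescribed way. Write $\mathbf0$ and $\mathbf1$ for the constant joint actions. Put $\kappa_1=\mathbf1$. Put $\kappa_0=\mathbf0$ if $\Sigma=\Su$, and $\kappa_0=\mathbf1$ if $\Sigma=\Sd$.

The states are the initial state $s_0$, {\em sinks} $z_a$ for $a\in\Acts$, {\em lock states} $(a,\ell,b)$ for $a\in\Acts$, $1\le\ell\le N$ and $b\in\{0,1\}$, and $n$ unreachable {\em idle} states. The idle states serve only to make the classes of strategies large. We call $a$ the {\em track} and $\ell$ the {\em slot} of a lock state. The transitions are
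\[
s_0\xrightarrow{a}(a,1,0),\qquad(a,\ell,0)\xrightarrow{\kappa_0}(a,\ell,1),\qquad(a,\ell,1)\xrightarrow{\kappa_1}(a,\ell+1,0)\quad(\ell<N).
\]
In all other cases, joint action $a'$ leads to $z_{a'}$. No state is entered by two different joint actions, so we can define the propositions $\did_i$ to record actions.

A track $a$ is {\em open} if $a_j=1$ for some $j\in H$. The state $(a,\ell,b)$ {\em displays} $v_\ell$, except that it displays $v_{\ell-1}$ if $v_\ell$ is a key and $a$ is not open. At a state displaying $v$, agent $i$ observes $v[i]$. At $s_0$ and the sinks, all agents observe a new value $\bot$. Each idle state gives all agents an observation of its own. The proposition $p$ holds exactly at the lock states not displaying $u_1$, and $q$ exactly at the lock states not displaying $u_n$. There are $O(n)$ states.

The {\em right value} of a strategy is $\{0,1\}$ if $\Sigma=\Su$, and $\{1\}$ if $\Sigma=\Sd$. A run can proceed from one slot to the next iff every agent's strategy has the right value at the former. The {\em stop} of $\alpha_i$ is the least $\ell$, if any, such that $\alpha_i(v_\ell[i])$ is not right. Each coordinate of a key is shared with one of its two neighbours, and these are earlier in the list. So a stop is never the slot of a key, and on every track it is the first slot at which $\alpha_i$ is not right.

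\begin{lemma}\label{lem:lock}
Suppose that Lemma~\ref{lem:nf} applies to every $Y\in\Y$, and that no $Y\in\Y$ has both $Y^\flat=\A$ and $H(Y)\supseteq H$. Then $(E_n)$ has a coding.
\end{lemma}

\begin{proof}
The class of $\alpha_i$ is given by $\alpha_i(\bot)$, its stop, and its value at the stop. Values at idle states are unconstrained, so (a) holds. No run passes the least stop of the agents, so the classes determine which sequences of states are possible.

Such a sequence starts at $s_0$, follows one track to an exit state, and continues with an infinite sequence of sinks. The numbers in the code of a point are the levels of the stops, of the exit slot and of the current slot, with $1$ for any that do not exist. The shape holds the remaining data:
\begin{itemize}
\item which of these slots exist, and their types;
\item the values of the strategies at $\bot$ and at the stops;
\item the track, the bit $b$ of the exit state, and the sequence of sinks;
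\item whether the point is at $s_0$, at a lock state (with its bit), or at a sink (with its position in the sequence of sinks).
\end{itemize}
This gives (b).

For fixed shapes, the numbers form a code under the following conditions. Unused entries are $1$. The stop of $i$ is a node whose $i$-coordinate does not occur earlier. The exit slot is no later than any stop, and the current lock state is no later than the exit state. The moves at $\bot$ and at the exit slot are enabled and follow the transitions. For the exit slot, this depends only on the shape, on which stops equal that slot, and on whether it is the last slot. These conditions, the propositions, equality of classes and the run relations are all built from the list order and agreement of coordinates. Only finitely many combinations arise, so Lemma~\ref{lem:ladder}(i) gives formulas of bounded rank.

It remains to treat $\sim_Y$, for points whose strategies agree with some $\alpha$ on $H(Y)$. We use Lemma~\ref{lem:nf}. If $Y^\flat=\{B\}$, the points are related iff their states agree on $B$. Otherwise the members of $Y^\flat$ are nonempty subsets of $\Ags$. Two points with observation $\bot$ are then related, and neither is related to a point at a lock state. Points at lock states are related iff the nodes they display are in the same $Y^\flat$-component of the set of nodes displayed in $R(\alpha,H(Y))$.

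Let $\ell$ be the least stop of an agent in $H(Y)$, or $N$ if there is none. The set $R(\alpha,H(Y))$ meets exactly the tracks $a$ with $a_j\in\alpha_j(\bot)$ for all $j\in H(Y)$, and on these exactly the slots $1,\ldots,\ell$. So it displays $W_\ell$ if one of these tracks is open, and $W_\ell^-$ otherwise. The shape determines which case holds. If $Y^\flat=\A$, some agent in $H$ lies outside $H(Y)$, so one of the tracks is open. Thus Lemma~\ref{lem:ladder}(iii) applies in every case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Suppose that the condition fails. Then $\A=X^\flat$ is an antichain of at least two nonempty subsets of $\Ags$. Build $E_n$ from $\A$ and $H=H(X)$, and consider
\[
\theta=\neg D_\emptyset\neg\big(\neg p\land C_Xq\land\mathsf{E}\Diamond(p\land\neg q)\big).
\]
A witness for $\theta$ is a point that displays $u_1$, from which slot $N$ can be reached, and at which $C_Xq$ holds. If its strategy is $\alpha$, then $R(\alpha,H)$ displays all of $W_N^-$. For odd $n$, Lemmas~\ref{lem:nf} and~\ref{lem:ladder}(ii) connect it to a point displaying $u_n$, so there is no witness. For even $n$, take strategies with value $\{0\}$ at $\bot$ and the right value elsewhere. Then $R(\alpha,H)$ meets no open track, and the same lemmas show that a point in slot $1$ is a witness.

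So $E_n,\Su\models\theta$ iff $n$ is even. By Lemmas~\ref{lem:game} and~\ref{lem:lock}, no sentence of $\ESL[\Y]$ has this property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kbp}]
Build $E_n$, for the relevant class, from $\A=\{\{1\},\{2\}\}$ and $H=\{1,2\}$. A standard family $Y$ with $Y^\flat=\A$ has $H(Y)=\emptyset$, so Lemmas~\ref{lem:game} and~\ref{lem:lock} apply to ESL. It suffices to show that the program has an implementation iff $n$ is even.

The program prescribes the right value where $\gamma$ holds, and $\{0\}$ elsewhere. Since $\gamma$ is false at $s_0$ and the sinks, an implementation uses only track $\mathbf0$, which is not open.

Let $n$ be even, and let $\alpha$ have value $\{0\}$ at $\bot$ and the right value elsewhere. By Lemma~\ref{lem:ladder}(ii), no lock state is connected in $\I(E,\{\alpha\})$ both to a state displaying $u_1$ and to one displaying $u_n$. So $\gamma$ holds at all reachable lock states, and $\alpha$ is an implementation.

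Let $n$ be odd, and suppose that $\alpha$ is an implementation. If $\alpha$ does not reach slot $N$, then $q$, and hence $\gamma$, holds at all reachable lock states. But then $\alpha$ has the right value at all of them, and does reach slot $N$. If $\alpha$ reaches slot $N$, then $\gamma$ fails in slot $1$ by Lemma~\ref{lem:ladder}(ii), and no run passes that slot. Both cases are contradictory.
\end{proof}

The proof shows that a sentence that is correct on the plain environments with at most $m$ states has length $\Omega(\log m)$. This bound is tight. The formula $\neg D_\emptyset\neg(\lid{G}{x}\land\lid{G}{y})$ says that $x$ and $y$ agree on $G$, and for $G=J$ that they are equal. The doubling construction of \cite{SM73} then expresses, in length $O(\log m)$, that two global states are joined by at most $m$ steps of a fixed family. This gives a translation of the guards for use in (\ref{eq:imp}).

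\subsection{Deterministic strategies}

With deterministic strategies there is no largest strategy $\alpha^+$, and the strategy indices can themselves serve as coordinates of a ladder.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Suppose that $|X|\ge2$, $X^\flat\ne\{\emptyset\}$ and $X\notin\Y$. Take the ladder for $Q=J$ and $\A=X$. It has no keys.

The states of $E_n$ are the coordinates $v[e]$, the initial state $s_0$, three states $z,z_p,z_q$, and $n$ idle states with their own observations. Put $O_i(v[e])=v[i]$, which is well defined by Lemma~\ref{lem:ladder}(i). All agents observe $\bot$ at $s_0,z,z_p,z_q$. The actions of agent $j$ are the coordinates $v[\sigma(j)]$ and one extra action. Let $a(v)$ be the joint action $(v[\sigma(j)])_{j\in\Ags}$. From every state, every joint action can lead to $z$. The only other transitions are
\[
s_0\xrightarrow{a(v)}v[e]\ \text{ for each node }v,\qquad s_0\xrightarrow{a(u_1)}z_p,\qquad s_0\xrightarrow{a(u_n)}z_q.
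\]
The propositions $p,q,p',q'$ hold only at $u_1[e],u_n[e],z_p,z_q$, respectively.

Split each strategy into its {\em choice} at $\bot$ and the {\em remainder}, which has no effect on the sequence of states. A point {\em represents} $v$ if its state is $v[e]$ and its choices are $a(v)$. By Lemma~\ref{lem:ladder}(i), every point with observations other than $\bot$ represents exactly one node. Each node is represented with all possible remainders.

Let $Y$ be a family, and consider two points whose strategies agree on $H(Y)$. If $Y^\flat=\{\emptyset\}$, they are related by $\sim_Y$, by Lemma~\ref{lem:nf}. Otherwise each member of $Y$ contains an agent, so a point with observation $\bot$ is not related to a point representing a node. Two cases remain.
\begin{itemize}
\item Points representing nodes are related iff the nodes are in the same $Y$-component of $W_N$. Necessity is clear. For sufficiency, follow a chain of nodes with the remainders fixed, and then change the remainders of the agents outside $H(Y)$ one at a time.
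\item Points with observation $\bot$ are related if some member of $Y$ omits $e$, since we can move to $s_0$ and change strategies there. If all members contain $e$, the points are related iff their states are equal, since the joint strategies reaching any one of $s_0,z,z_p,z_q$ form a product set.
\end{itemize}

Let the class of a strategy be given by its choice. Code a point by its choices, the second state of its run, and its time. A coordinate is named by the first node that has it. The levels of these nodes are the numbers of the code, and everything else goes into the shape. The idle states give (a), and (b) is clear. Since $X\notin\Y$, condition (c) follows from the description above and Lemma~\ref{lem:ladder}(i) and (iii). So Lemma~\ref{lem:game} applies.

Finally, the formulas $\mathit{first}=p\land\neg D_{\sigma(\Ags)}\neg p'$ and $\mathit{last}=q\land\neg D_{\sigma(\Ags)}\neg q'$ hold exactly at the points representing $u_1$ and $u_n$, respectively. By the first case above with $Y=X$, and Lemma~\ref{lem:ladder}(ii), the sentence $D_\emptyset(\mathit{first}\Rightarrow C_X\neg\mathit{last})$ holds iff $n$ is even. It therefore has no equivalent in $\ESL[\Y]$.
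\end{proof}

\section{Conclusions}

The operator $C_X$ proposed in \cite{TOCL18} also appears, as {\em common distributed knowledge}, in work of Baltag and Smets \cite{BS20}. They introduce it because ordinary common knowledge has no reduction law under information sharing; see also \cite{AW17}. The distinction between constraining the end of a chain and constraining all of it is that between ordinary and relativized common knowledge, which van Benthem, van Eijck and Kooi \cite{BEK06} show to differ in expressive power. These works concern modal languages on Kripke structures. Our lower bounds hold in the presence of CTL$^*$, of quantification over all uniform strategies, and of any other operators $C_Y$, apart from the exceptions stated.

The proofs borrow several classical ideas. Joining the elements of an order at distance two, so that connectivity depends on parity, is the standard proof of Gurevich's theorem that connectivity is not first-order definable on ordered graphs \cite{Gurevich84,Libkin}. The rungs and keys are added here so that only the intended operators can detect the parity. Combination locks go back to Moore \cite{Moore56}. The use of strategies as set variables, as in Theorem~\ref{thm:spare}, is familiar from the connection between strategy logics and quantified CTL \cite{LM15}, and the form of sentence (\ref{eq:imp}) is due to Huang and van der Meyden.

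Three cases are not covered. First, the environments for Theorem~\ref{thm:det} are nondeterministic, have growing action sets and do not record actions, and we do not claim that classification for plain environments. Second, when all states are initial, ESL does express the fixpoint considered in \cite{SR14}, so the classification for such environments is different, and it remains to be determined. Third, we have considered only memoryless strategies and observational knowledge. It would be interesting to know which of the separations survive under perfect recall.

\end{document}
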